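\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Which Minimizer Does Push-sum Distributed Dual Averaging Find?
Sharp Step-size Conditions for Convergence of the Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Push-sum distributed dual averaging (PS-DDA) is known to reach the optimal
value of a convex problem over time-varying directed graphs with fixed
delays. We ask whether the agents' estimates converge, and whether the
network affects their limit. For regular step sizes $\alpha(t)$, we prove
that the estimates converge on every problem if and only if
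$t\alpha(t)^2\to0$. For $\nu$-H\"older gradients the exact condition is
$t\alpha(t)^{2+\nu}\to0$. For polyhedral constraints and a smooth proximal
function it is $\sup_t t\alpha(t)^2<\infty$. In each case the limit is the
solution with the smallest proximal function, whatever the graphs and
delays. The standard step size $\Lambda/\sqrt t$ is therefore critical.
It always gives convergence on a polyhedron, but on a set with a curved
boundary three agents can fail to converge when the direction of their ring
is occasionally reversed. For smooth costs and step size
$\Lambda t^{-1/3}$, we exhibit a limit that is an explicit function of the
delay.
\end{abstract}

\begin{IEEEkeywords}
Distributed optimization, push-sum, dual averaging, communication delays,
convergence of iterates, implicit regularization.
\end{IEEEkeywords}

\section{Introduction}

Problems solved by multi-agent systems often have many solutions. This
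happens when a sensor network takes fewer measurements than there are
unknowns, or when a loss has flat parts. A bound on the objective error then
says little about the agents' decisions, which could travel along the
solution set forever or settle at a point determined by the network.

Dual averaging was introduced in \cite{Nesterov} and distributed in
\cite{Duchi}. Its combination with the push-sum protocol, the PS-DDA
algorithm, is due to \cite{TLR}. Wang, Xu, Yuan, Zhang and Zhang \cite{Wang}
analyze PS-DDA over time-varying directed graphs under the fixed delay model
of \cite{TR}. They allow a set of solutions and bound the objective error of
the running averages. Their Theorem~2 is stated for square-summable step
sizes, while their $\calO(T^{-1/2})$ rate uses $\Lambda/\sqrt t$, which is
not square-summable. Their error estimate does not depend on this
distinction. We show that convergence of the estimates does.

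Convergence of the iterates to an unspecified solution is known, under
square-summable step sizes, for subgradient-push \cite{NO} and distributed
mirror descent \cite{Doan}. The closest result we know for distributed dual
averaging is \cite[Theorem~1]{Zhao}. It treats a stochastic variant in which
the step size multiplies the gradients and the regularizer has a fixed
weight. It assumes step sizes $o(t^{-a})$ with $a>1/2$ and a reciprocity
condition on the regularizer, and it does not identify the limit. On the
negative side, mirror descent can fail to converge for a specially
constructed Legendre function \cite{BP}, and the step size $1/\sqrt t$ can
destroy the asymptotic network independence of the rate of a distributed
subgradient method \cite{Olshevsky}.

A vanishing Tikhonov term is a classical way to select the solution of least
norm \cite{Halpern,CPS}. It also works in subgradient methods when the
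regularization parameter dominates the step size \cite{AY}. Unconstrained
Euclidean dual averaging is a subgradient method with such a term (see,
e.g., \cite{JD}), so selection is to be expected for small step sizes. At
$\Lambda/\sqrt t$, however, the Tikhonov term has the same order as the
discretization and network errors, and this argument gives only boundedness.

The contributions of this paper are as follows.
\begin{enumerate}
\item We find the necessary and sufficient step-size condition for
convergence of the PS-DDA estimates in every H\"older class, from nonsmooth
costs to Lipschitz gradients, and we identify the limit. Sufficiency adapts
the Tikhonov argument to arbitrary constraint sets and proximal functions.
Necessity needs new examples.
\item We prove convergence at the critical step size $\Lambda/\sqrt t$, for
every $\Lambda$ and all Lipschitz convex costs, when the constraint set is a
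polyhedron and the proximal function is smooth. No growth condition or
uniqueness is assumed. To our knowledge this is new even for one agent
without constraints.
\item We show that this fails for general convex sets. With the step size of
\cite{Wang} and the Euclidean proximal function, even the running averages
need not converge.
\end{enumerate}

Section II describes the model. Section III states and proves the results.
Section IV solves an example in which the delay determines the limit, and
Section V concludes.

{\it Notations:} $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ is the
$1$-norm, and $a_+=\max\{a,0\}$. We write $\Delta a(t)=a(t+1)-a(t)$. The
subdifferential and the convex conjugate of $f$ are $\partial f$ and $f^*$.
$P_V$ is the orthogonal projection onto a subspace $V$. The letter $C$
denotes a constant that does not depend on time and may change from line to
line.

\section{Preliminaries and Formulation}

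\subsection{Problem Formulation}

Agents $1,\dots,m$ communicate over directed graphs $\mathcal G(t)$,
$t\ge0$, in order to solve
\[
\min_{x\in\X}\ f(x)=\frac1m\sum_{i=1}^m f_i(x).
\]
The first two assumptions follow \cite{Wang}.

\begin{assumption}\label{as:graph}
For some integer $B\ge1$, the union of
$\mathcal G(kB),\dots,\mathcal G(kB+B-1)$ is strongly connected for every
$k\ge0$.
\end{assumption}

\begin{assumption}\label{as:problem}
The set $\X\subseteq\R^d$ is closed and convex. Each $f_i:\R^d\to\R$ is
convex and $L$-Lipschitz. The solution set $X^*$ is nonempty. The proximal
function $\psi:\R^d\to\R$ is $1$-strongly convex.
\end{assumption}

Strong convexity singles out one solution,
\[
x^\dagger=\arg\min_{x\in X^*}\psi(x).
\]
In examples we give formulas that are convex and Lipschitz on a convex
neighbourhood of $\X$. Infimal convolution with $L\|\cdot\|$ extends them to
$\R^d$ without changing them there.

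\subsection{PS-DDA Algorithm}

Let $d_j(t)$ be the out-degree of agent $j$, counting its self-loop. Put
$p_{ij}(t)=1/d_j(t)$ if $i=j$ or the link $j\to i$ is present at time $t$,
and $p_{ij}(t)=0$ otherwise. That link has a fixed integer delay
$\tau_{ij}\in[0,\tau_{\max}]$, and $\tau_{ii}=0$. Starting from $w_i(0)=1$,
$z_i(0)=0$ and any $x_i(0)$, the algorithm is
\begin{align}
w_i(t+1)&=\sum_j p_{ij}(t-\tau_{ij})\,w_j(t-\tau_{ij}),\label{eq:w}\\
z_i(t+1)&=\sum_j p_{ij}(t-\tau_{ij})\,z_j(t-\tau_{ij})+g_i(t),\label{eq:z}\\
x_i(t+1)&=\Pi\Big(\frac{z_i(t+1)}{w_i(t+1)},\,\alpha(t+1)\Big).\nonumber
\end{align}
Here $g_i(t)\in\partial f_i(x_i(t))$, terms with negative time are zero, and
\[
\Pi(z,\alpha)=\arg\min_{x\in\X}\{\ip zx+\psi(x)/\alpha\}.
\]
The map $\Pi(\cdot,\alpha)$ is $\alpha$-Lipschitz \cite{Nesterov,Duchi}. The
running average is $\hat x_i(T)=\frac1T\sum_{t=1}^Tx_i(t)$. We write
\[
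\beta(t)=1/\alpha(t),\qquad b(t)=\beta(t+1)-\beta(t).
\]

\begin{assumption}[regular step sizes]\label{as:step}
The sequence $\alpha(t)$ is positive and non-increasing, $\alpha(t)\to0$,
and $b(t)\to0$.
\end{assumption}

\begin{remark}
Assumption \ref{as:step} covers $\Lambda t^{-a}$ for $0<a<1$. The condition
$b(t)\to0$ implies $\beta(t)=o(t)$, and the two are equivalent for concave
$\beta$. The condition $\beta(t)=o(t)$ cannot be avoided. For one agent with
$f(x)=\epsilon x$ on $[-1,1]$ and $\psi(x)=x^2/2$, we have
$x(t)=\max\{-1,-\epsilon t\alpha(t)\}$. This tends to the minimizer for
every $\epsilon>0$ only if $t\alpha(t)\to\infty$.
\end{remark}

\subsection{Fixed Delay Model}

As in \cite{TR,Wang}, replace a link of delay $\tau$ by a chain of $\tau$
delay nodes, each of which starts empty and forwards all its content at
every step. Then \eqref{eq:w} and \eqref{eq:z} read
\[
w(t+1)=Q(t)w(t),\qquad z(t+1)=Q(t)z(t)+g(t),
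\]
where $g(t)$ vanishes at the delay nodes. The matrix $Q(t)$ is column
stochastic, and its positive entries are at least $1/m$. We put
$Q(t:r)=Q(t)\cdots Q(r)$, with the empty product equal to the identity, and
\[
\bar g(t)=\frac1m\sum_{i=1}^mg_i(t),\qquad \bar z(t)=\sum_{r<t}\bar g(r).
\]

\section{The Convergence}

\subsection{Main Results}

An \emph{instance} consists of a problem, a proximal function, graphs and
delays satisfying Assumptions \ref{as:graph} and \ref{as:problem}, together
with initial points and a choice of subgradients. We use the following
classes.
\begin{itemize}
\item $\mathcal C_0$ contains all instances.
\item $\mathcal C_\nu$, $0<\nu\le1$, contains those in which every $f_i$ is
differentiable at the points of $\X$ and, for some $H$,
$\|\nabla f_i(x)-\nabla f_i(x')\|\le H\|x-x'\|^\nu$ on $\X$.
\item $\mathcal P$ contains those in which $\X$ is a polyhedron, possibly
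$\R^d$, and $\psi$ has a locally Lipschitz gradient. The costs need not be
smooth or polyhedral.
\end{itemize}
We call an instance \emph{divergent} if $\hat x_i(T)$ has no limit for any
agent $i$. In that case $x_i(t)$ has no limit either. Assumption
\ref{as:step} is in force throughout.

\begin{theorem}\label{th:holder}
Let $0\le\nu\le1$. If $t\alpha(t)^{2+\nu}\to0$, then $x_i(t)\to x^\dagger$
for every agent and every instance in $\mathcal C_\nu$. Otherwise
$\mathcal C_\nu$ contains a divergent instance with compact $\X$ and
$\psi=\frac12\|\cdot\|^2$.
\end{theorem}

\begin{theorem}\label{th:poly}
If $\sup_t t\alpha(t)^2<\infty$, then $x_i(t)\to x^\dagger$ for every agent
and every instance in $\mathcal P$. Otherwise $\mathcal P$ contains a
divergent instance with two agents, a fixed graph, a rectangle
$\X\subset\R^2$ and $\psi=\frac12\|\cdot\|^2$.
\end{theorem}

The conditions for $\mathcal C_0$ and $\mathcal P$ differ only at the
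critical order $t^{-1/2}$. A single problem separates them.

\begin{theorem}\label{th:ring}
Let three agents have a common link delay $\tau\ge0$, and let
$\psi=\frac12\|\cdot\|^2$. There are a compact convex set $\X\subset\R^6$,
costs $f_1,f_2,f_3$ and initial points such that the following hold whenever
$0<\limsup_t t\alpha(t)^2<\infty$.
\begin{enumerate}
\item On the fixed ring $1\to2\to3\to1$, every $x_i(t)$ tends to
$x^\dagger$.
\item There is a sequence of graphs, each equal to this ring or its reverse,
for which the instance is divergent. The direction changes $\calO(\log T)$
times up to time $T$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\alpha(t)=\Lambda t^{-a}$ with $0<a<1$, convergence is guaranteed
exactly in the following ranges, for every $\Lambda>0$.
\begin{center}
\begin{tabular}{c|ccc}
class & $\mathcal C_0$ & $\mathcal P$ & $\mathcal C_\nu$\\ \hline
range & $a>1/2$ & $a\ge1/2$ & $a>1/(2+\nu)$
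\end{tabular}
\end{center}
A non-increasing square-summable sequence satisfies $t\alpha(t)^2\to0$.
Hence the regular step sizes allowed in \cite[Theorem~2]{Wang} always give
convergence. The step size of \cite[Corollary~1]{Wang} does not. With a
smooth $\psi$, it does give convergence on the $1$-norm balls used in the
simulations of \cite{Wang}.
\end{remark}

\subsection{Proof of Results}

A bound of the following form is obtained in the proof of
\cite[Theorem~2]{Wang}. We include the standard argument because we need two
further consequences of it.

\begin{lemma}\label{le:net}
There is $\Gamma=\Gamma(m,B,\tau_{\max})$ such that, for arbitrary inputs
$g_i(t)$ in \eqref{eq:z},
\[
\Big\|\frac{z_i(t)}{w_i(t)}-\bar z(t)\Big\|\le\Gamma\sup_{j,r}\|g_j(r)\|.
\]
If the inputs tend to zero, so does the left side.
\end{lemma}

\begin{proof}
It suffices to treat scalar inputs. Let $n=m(2B+\tau_{\max})$. Mass at any
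node reaches an agent within $\tau_{\max}$ steps. Because of the self-loops,
the set of agents holding part of it never shrinks. By Assumption
\ref{as:graph}, this set grows every $2B+\tau_{\max}$ steps until it
contains all agents. Thus every entry in an agent's row of $Q(r+n-1:r)$ is
at least $m^{-n}$. It follows that $w_i(t)\ge m^{-n}$ (for $t<n$, use the
self-loop), and that
\begin{equation}\label{eq:contract}
\|Q(t-1:r)a\|_1\le(1-m^{-n})^{\lfloor(t-r)/n\rfloor}\|a\|_1
\end{equation}
for every vector $a$ with zero sum. The vector $a(t)=z(t)-\bar z(t)w(t)$
starts at zero and satisfies
\[
a(t+1)=Q(t)a(t)+\big[g(t)-\bar g(t)w(t+1)\big].
\]
The bracket has zero sum and $1$-norm at most $2m\max_j|g_j(t)|$. Both
claims follow from \eqref{eq:contract}, with $\Gamma=2nm^{2n+1}$.
\end{proof}

\begin{lemma}\label{le:ring}
Let all links have delay $\tau$, and put $\kappa=1+\tau/2$. Let the inputs
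be constant scalars $c_i$ with zero sum. Suppose that
$\mathcal G(r),\dots,\mathcal G(t-1)$ all equal one directed ring through
all agents, in which $i^-$ precedes $i$. Define $z^*$ by
$z_i^*-z_{i^-}^*=2c_i$ and $\sum_iz_i^*=0$. Then
\[
|z_i(t)/w_i(t)-\kappa z_i^*|\le C\lambda^{t-r},
\]
where $C$ and $\lambda<1$ depend only on $m,B,\tau$ and the $c_i$.
\end{lemma}

\begin{proof}
Put $z_i^*$ at agent $i$, put $z_i^*/2$ at each delay node of its outgoing
ring link, and put zero elsewhere. This vector has zero sum and is fixed by
$z\mapsto Qz+c$. The same construction with $1/\kappa$ in place of $z_i^*$
gives a fixed vector of $Q$ with sum $m$. The vector $w(r)$ is nonnegative
with sum $m$. The vector $z(r)$ has zero sum and is uniformly bounded by
\eqref{eq:contract}. Apply \eqref{eq:contract} to the two differences, and
use $w_i(t)\ge m^{-n}$.
\end{proof}

By Lemma \ref{le:net}, PS-DDA satisfies, for $t\ge1$,
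\begin{equation}\label{eq:abstract}
\begin{gathered}
\bar z(t+1)=\bar z(t)+\bar g(t),\qquad g_i(t)\in\partial f_i(x_i(t)),\\
x_i(t)=\Pi\big(\bar z(t)+\calO(1),\alpha(t)\big).
\end{gathered}
\end{equation}
The convergence proofs use only \eqref{eq:abstract}. Put
$y(t)=\Pi(\bar z(t),\alpha(t))$, so that
\begin{equation}\label{eq:close}
\|x_i(t)-y(t)\|\le C\alpha(t).
\end{equation}

In these proofs we translate the variable and subtract constants so that
$x^\dagger=0$ and $f_i(0)=\psi(0)=0$. Then $f\ge0$ on $\X$ and $\psi\ge0$ on
$X^*$. For $\epsilon>0$, the set $\{x\in\X:\psi(x)\le-\epsilon\}$ is compact
and misses $X^*$. Therefore
\begin{equation}\label{eq:tikhonov}
\inf\{f(x):x\in\X,\ \psi(x)\le-\epsilon\}>0 .
\end{equation}
We use the usual energy of dual averaging \cite{Nesterov},
\[
\Psi_t(x)=\ip{\bar z(t)}x+\beta(t)\psi(x),\qquad E(t)=-\Psi_t(y(t)).
\]
Strong convexity gives
\begin{equation}\label{eq:strong}
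\Psi_t(x)\ge-E(t)+\tfrac12\beta(t)\|x-y(t)\|^2\qquad(x\in\X).
\end{equation}
In particular $E(t)\ge\frac12\beta(t)\|y(t)\|^2$. Finally, let
\[
\varepsilon(t)=\frac1m\sum_if_i^*(g_i(t))
=\frac1m\sum_i\big[\ip{g_i(t)}{x_i(t)}-f_i(x_i(t))\big].
\]
Each $f_i^*$ is nonnegative and lower semicontinuous, and vanishes exactly
on $\partial f_i(0)$.

\begin{lemma}\label{le:energy}
For an instance in $\mathcal C_\nu$, $0\le\nu\le1$, and all large $t$,
\begin{equation}\label{eq:step}
\Delta E(t)+\tfrac12f(y(t+1))+\varepsilon(t)
\le C\alpha(t)^{1+\nu}+o(1)\,b(t).
\end{equation}
\end{lemma}

\begin{proof}
Write $y^+=y(t+1)$, $\alpha=\alpha(t)$ and $\|y^+-y(t)\|=\alpha h$. By
\eqref{eq:strong} at $x=y^+$,
\[
\Delta E(t)\le-\ip{\bar g(t)}{y^+}-b(t)\psi(y^+)-\tfrac12\alpha h^2 .
\]
With $H=2L$ when $\nu=0$, we have
\[
f_i(y^+)\le f_i(x_i(t))+\ip{g_i(t)}{y^+-x_i(t)}+H\|y^+-x_i(t)\|^{1+\nu}.
\]
Averaging over $i$ and using \eqref{eq:close} gives
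\[
\Delta E(t)+f(y^+)+b(t)\psi(y^+)+\varepsilon(t)
\le\alpha^{1+\nu}\big[H(C+h)^{1+\nu}-\tfrac12\alpha^{-\nu}h^2\big].
\]
For large $t$ the bracket is bounded above uniformly in $h\ge0$. Since
$\psi$ is bounded below and $b(t)\to0$, \eqref{eq:tikhonov} shows that
$\frac12f+b(t)\psi\ge-\epsilon b(t)$ on $\X$, for each $\epsilon>0$ and all
large $t$. This proves \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:holder}, sufficiency]
Sum \eqref{eq:step} and use $\beta(T)\to\infty$ to obtain
\[
\|y(T)\|^2\le2\alpha(T)E(T)\le C\alpha(T)\sum_{t\le T}\alpha(t)^{1+\nu}+o(1).
\]
The sum is $\calO(T^{1/(2+\nu)})$ and $\alpha(T)=o(T^{-1/(2+\nu)})$. Hence
$y(T)\to0$, and \eqref{eq:close} finishes the proof.
\end{proof}

We turn to the critical case, in which $\alpha(t)\le\Lambda/\sqrt t$ for
some $\Lambda$. Here $\sum_{t\le T}\alpha(t)\le2\Lambda\sqrt T\le
2\Lambda^2\beta(T)$. Summing \eqref{eq:step} with $\nu=0$ gives
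\begin{equation}\label{eq:budget}
E(T)+\sum_{t\le T}\big[\alpha(t)+f(y(t))+\varepsilon(t)\big]
\le C\beta(T)=o(T).
\end{equation}
In particular $y(t)$ is bounded. Adding \eqref{eq:strong} at times $t$ and
$t+1$, evaluated at $y(t+1)$ and $y(t)$ respectively, gives
\[
\beta(t)\|\Delta y(t)\|^2\le-\ip{\bar g(t)}{\Delta y(t)}
+b(t)\big[\psi(y(t))-\psi(y(t+1))\big].
\]
As $\psi$ is Lipschitz on bounded sets,
\begin{equation}\label{eq:slow}
\|\Delta y(t)\|\le C\alpha(t).
\end{equation}

We must improve $E(T)=\calO(\beta(T))$ to $o(\beta(T))$. The next lemma
shows that, at most times, the average subgradient is close to a subspace in
which $f$ grows linearly. The splitting is in the spirit of the
$\mathcal{VU}$-decomposition \cite{LOS}. Define
\begin{align*}
V&=\{\gamma\in\R^d:\text{ for some }c,\ |\ip\gamma x|\le cf(x)
\text{ for all }x\in\X\},\\
\mathcal K&=\partial f_1(0)\times\dots\times\partial f_m(0),\qquad
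\mathcal K_0=\{(\gamma_i)\in\mathcal K:\bar\gamma\in V\},
\end{align*}
where $\bar\gamma=\frac1m\sum_i\gamma_i$. The set $\mathcal K_0$ is compact
and $V$ is a subspace. Applying the definition to an orthonormal basis of
$V$ gives
\begin{equation}\label{eq:sharp}
\|P_Vx\|\le Cf(x)\qquad(x\in\X).
\end{equation}

\begin{lemma}\label{le:subspace}
Let $\alpha(t)\le\Lambda/\sqrt t$. Then $\mathcal K_0$ is nonempty, and the
distance $\delta(t)$ from $(g_1(t),\dots,g_m(t))$ to $\mathcal K_0$
satisfies
\[
\sum_{t\le T}\alpha(t)\delta(t)=o(\beta(T)).
\]
\end{lemma}

\begin{proof}
The empirical distributions of $(g_1(t),\dots,g_m(t))$, $1\le t\le T$, are
supported in a fixed compact set. Let $\pi$ be their weak limit along some
sequence $T_k\to\infty$. By \eqref{eq:budget} and lower semicontinuity,
$\int\sum_if_i^*(\gamma_i)\,d\pi=0$. Thus $\pi(\mathcal K)=1$.

For a Borel set $A\subseteq\mathcal K$, put $\mu_A=\int_A\bar\gamma\,d\pi$.
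Then $\mu_{\mathcal K}=\lim_k\bar z(T_k)/T_k$. Fix $x\in\X$. Dividing
$\Psi_{T_k}(x)\ge-E(T_k)$ by $T_k$ and using \eqref{eq:budget} gives
$\ip{\mu_{\mathcal K}}x\ge0$. On $\mathcal K$ we have
$\ip{\bar\gamma}x\le f(x)$, and $f(x)\ge0$. Hence
\[
f(x)\ge\ip{\mu_A}x
=\ip{\mu_{\mathcal K}}x-\ip{\mu_{\mathcal K\setminus A}}x\ge-f(x).
\]
So $\mu_A\in V$ for every $A$. This forces $\bar\gamma\in V$ almost
everywhere, that is, $\pi(\mathcal K_0)=1$.

Since $\pi$ was an arbitrary limit point, $\sum_{t\le T}\delta(t)=o(T)$.
Summation by parts gives $\sum_{t\le T}\delta(t)/\sqrt t=o(\sqrt T)$, and
$\sqrt T\le\Lambda\beta(T)$.
\end{proof}

The next lemma is the only place where the class $\mathcal P$ is used.

\begin{lemma}\label{le:face}
Consider an instance in $\mathcal P$ with $\alpha(t)\le\Lambda/\sqrt t$, and
fix $M\ge1$. For all large $t$ with $f(y(t))\le M\alpha(t)$, there is
$y'\in\X\cap V^\perp$ such that
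\[
\|y'-y(t)\|\le CM\alpha(t),\qquad E(t)\le-\Psi_t(y')+CM^2\alpha(t).
\]
The constant $C$ does not depend on $M$.
\end{lemma}

\begin{proof}
Let $F$ be the face of $\X$ that contains $y(t)$ in its relative interior.
There are finitely many faces, and their images under $P_V$ are closed. By
\eqref{eq:sharp}, $\|P_Vy(t)\|\le CM\alpha(t)\to0$, so $F$ meets $V^\perp$
once $t$ is large.

Hoffman's bound \cite{Hoffman} states that, for a polyhedron $F$ meeting
$V^\perp$, there is $C_F$ with
$\operatorname{dist}(y,F\cap V^\perp)\le C_F\|P_Vy\|$ for all $y\in F$. It
yields $y'\in F\cap V^\perp$ satisfying the first inequality.

Since $y(t)$ minimizes $\Psi_t$ over $F$ and lies in its relative interior,
$\nabla\Psi_t(y(t))$ is orthogonal to $y'-y(t)$. For large $t$ both points
lie in a ball independent of $M$, on which $\nabla\psi$ is Lipschitz.
Therefore
$\Psi_t(y')-\Psi_t(y(t))\le C\beta(t)\|y'-y(t)\|^2\le CM^2\alpha(t)$.
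\end{proof}

\begin{proof}[Proof of Theorem \ref{th:poly}, sufficiency]
Fix an integer $M\ge1$ and put $N=M^3$. We bound $E(t)-E(t-N)$ for large
$t$, with constants $C$ independent of $M$.

Suppose first that $f(y(t))\le M\alpha(t)$, and take $y'$ from Lemma
\ref{le:face}. Since $E(t-N)\ge-\Psi_{t-N}(y')$,
\[
E(t)-E(t-N)\le CM^2\alpha(t)
-\sum_{r=t-N}^{t-1}\big[\ip{\bar g(r)}{y'}+b(r)\psi(y')\big].
\]
We have $f(y')\le CM\alpha(t)$, so $\psi(y')\ge-o(1)$ by
\eqref{eq:tikhonov}. For each $r$ in the sum, let $(\gamma_i)$ be a point of
$\mathcal K_0$ nearest to $(g_i(r))$. Then $\ip{\bar\gamma}{y'}=0$, and
$\ip{g_i(r)-\gamma_i}{x_i(r)}\ge0$ by monotonicity of $\partial f_i$.
Consequently
\begin{align*}
\ip{\bar g(r)}{y'}&=\frac1m\sum_i\ip{g_i(r)-\gamma_i}{y'}\\
&\ge\frac1m\sum_i\ip{g_i(r)-\gamma_i}{y'-x_i(r)}
\ge-CN\alpha(r)\delta(r).
\end{align*}
The last step uses \eqref{eq:close}, \eqref{eq:slow} and Lemma
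\ref{le:face}.

Suppose next that $f(y(t))>M\alpha(t)$. We sum \eqref{eq:step} with $\nu=0$
over the same $N$ steps. For large $t$ we have $\alpha(t-N)\le2\alpha(t)$,
so the terms $C\alpha(r)$ contribute at most
$CN\alpha(t)\le CM^2f(y(t))$.

In both cases,
\[
E(t)-E(t-N)\le CM^2\big[\alpha(t)+f(y(t))\big]
+\sum_{r=t-N}^{t-1}\big[CN\alpha(r)\delta(r)+o(1)\,b(r)\big].
\]
Sum over $t$ up to $T$. By \eqref{eq:budget} and Lemma \ref{le:subspace},
\[
\sum_{k=0}^{N-1}E(T-k)\le CM^2\beta(T)+o(\beta(T)).
\]
By \eqref{eq:strong} and \eqref{eq:slow}, the left side is at least
$\frac N2\beta(T)(\|y(T)\|^2-o(1))$. Hence
$\limsup_T\|y(T)\|^2\le C/M$. As $M$ is arbitrary, $y(T)\to0$, and so
$x_i(T)\to0$.
\end{proof}

We now construct the divergent instances. From here on
$\psi=\frac12\|\cdot\|^2$, so $\Pi(z,\alpha)$ is the projection of
$-\alpha z$ onto $\X$. All links have delay $\tau$, and $\kappa=1+\tau/2$.

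\begin{proof}[Proof of Theorem \ref{th:ring}]
Write $x=(s,u,q_1,q_2,v_1,v_2)$, and let
\begin{gather*}
\X=\big\{|s|\le1,\ \ 0\le u\le1,\ \
\tfrac12q_k^2\le v_k\le\tfrac12\ \ (k=1,2)\big\},\\
\Phi=\frac{(q_1-2q_2)_+^2+(q_2-2q_1)_+^2}{2(1+u)},\\
f_1=3\big(|s+v_1|+\eta v_2+\Phi\big)+Ks,\qquad
f_2=3|s|+Ks,\qquad f_3=-2Ks .
\end{gather*}
Here $K=3\Gamma+6$ with $\Gamma=\Gamma(3,1,\tau)$, and $\eta\in(0,1/100]$ is
an absolute constant fixed in Step 3. The function $\Phi$ is convex for
$u>-1$, being the perspective of a convex function. We have
$f=|s+v_1|+|s|+\eta v_2+\Phi$. Thus $X^*$ is the segment on which all
coordinates except $u$ vanish, and $x^\dagger=0$. All agents start at
$(0,0,1,0,\frac12,0)$. We write $\omega(t)=1$ if $\mathcal G(t)$ is the ring
$1\to2\to3\to1$, and $\omega(t)=-1$ if it is the reverse ring.

Let $s_i(t)$ be the first coordinate of $x_i(t)$, and let
$u(t),q_k(t),v_k(t)$ be the other coordinates of $x_1(t)$. Put
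\[
\sigma_1=\operatorname{sign}(s_1+v_1),\quad
\sigma_2=\operatorname{sign}(s_2),\quad
j_1=\frac{(q_1-2q_2)_+}{1+u},\quad j_2=\frac{(q_2-2q_1)_+}{1+u},
\]
where we use the subgradient $\operatorname{sign}(0)=0$. Then
$\bar z(t)=(Z,-U,-A_1,-A_2,D,\eta t)$, where
\begin{gather*}
\Delta Z=\sigma_1+\sigma_2,\qquad \Delta D=\sigma_1,\qquad
\Delta U=\tfrac12(j_1^2+j_2^2),\\
\Delta A_1=2j_2-j_1,\qquad \Delta A_2=2j_1-j_2 .
\end{gather*}
The sum $S=A_1+A_2$ has $S(1)=1$, and
\begin{equation}\label{eq:charge}
\Delta S=j_1+j_2\ge0,\qquad |\Delta A_k|\le2\Delta S,\qquad
U(t)\ge\frac{S(t)^2}{4t}.
\end{equation}
The last inequality is Cauchy--Schwarz. In particular $|A_k|\le2S$.

The construction imitates an electrostatic charge pump. The $A_k$ act as
charges, $D$ and $\eta t$ as capacitances, and the $q_k$ as voltages. The
direction of the ring moves $D$ up and down. Each cycle multiplies $S$ by a
fixed factor, which raises $U$ and moves the agents along $X^*$.

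\smallskip
\emph{Step 1: the direction of the ring controls $D$.}
Let $\zeta_i$ be the first coordinate of $z_i/w_i$, so that $s_i$ is the
projection of $-\alpha\zeta_i$ onto $[-1,1]$. If $|Z|\ge\beta+\Gamma L$,
Lemma \ref{le:net} gives $s_1=s_2=-\operatorname{sign}Z$. As
$0\le v_1\le\frac12$, this implies $\Delta Z=-2\operatorname{sign}Z$. By
induction, $|Z(t)|\le\beta(t)+\Gamma L+2$ for all $t\ge1$.

The inputs in the first coordinate are the sum of $(K,K,-2K)$ and
$(3\sigma_1,3\sigma_2,0)$. For the constant part, Lemma \ref{le:ring} has
$(z_1^*,z_2^*)=(0,2K)$ if $\omega=1$, and $(2K,0)$ if $\omega=-1$. Apply
Lemma \ref{le:net} to the other part, and put $\xi=Z+\kappa K$. There is
then a constant $n_0$ such that, whenever the direction has been $\omega$
for the last $n_0$ steps,
\[
|\zeta_1-\xi+\omega\kappa K|\le3\Gamma+1,\qquad
|\zeta_2-\xi-\omega\kappa K|\le3\Gamma+1 .
\]
Hence $\omega\zeta_1\le\omega\xi-5$ and $\omega\zeta_2\ge\omega\xi+5$.

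Suppose in addition that $\alpha\le\frac12$, and that $\omega=1$ or
$v_1\le\alpha$. If $\omega\xi\le3$, then $\omega s_1\ge2\alpha$, so
$\sigma_1=\omega$. If $\omega\xi\ge-3$, then $\sigma_2=-\omega$. In each of
the cases $\omega\xi<-3$, $|\xi|\le3$ and $\omega\xi>3$ we get
\begin{equation}\label{eq:xi}
|\sigma_1(t)-\omega|\le|\xi(t)|-|\xi(t+1)| .
\end{equation}
Now let $T$ be large and let $\omega$ be constant on $[T,T')$. Assume that
$\omega=1$, or that $v_1\le\alpha$ throughout this interval. Summing
\eqref{eq:xi} from $T+n_0$ and using the bound on $Z$ gives
\begin{equation}\label{eq:control}
|D(T')-D(T)-\omega\,(T'-T)|\le\beta(T)+C=o(T).
\end{equation}

\smallskip
\emph{Step 2: resting.}
Suppose that, after an arbitrary finite history, $\omega=1$ forever. By
\eqref{eq:control}, $D(t)=t+\calO(1)$. The projection onto $\X$ treats $s$
separately from the other five coordinates. Those five coordinates of
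$x_1(t)$ therefore satisfy \eqref{eq:abstract} with one agent, the cost
$v_1+\eta v_2+\Phi$, and the dual sequence $(-U,-A_1,-A_2,t,\eta t)$. This
cost has a Lipschitz gradient on the constraint set, and
$t\alpha(t)^3\to0$. By the sufficiency part of Theorem \ref{th:holder} with
$\nu=1$, the five coordinates tend to zero. By \eqref{eq:xi}, $Z$ is
bounded, so $s_1(t)\to0$ too. With \eqref{eq:close}, all $x_i(t)\to0$. This
proves the first assertion.

\smallskip
\emph{Step 3: pumping.}
Put $h(t)=D(t)/(\eta t)$. After an arbitrary finite history, apply the
following rule forever: keep $\omega=1$ until $h\ge10$, then keep
$\omega=-1$ until $h\le1$, and repeat. We call these periods rising and
falling phases. We claim that, whatever the history,
\begin{equation}\label{eq:rho}
\rho(t):=\frac{S(t)}{t\sqrt{\alpha(t)}}\ge\frac\eta{48}
\qquad\text{for all large }t.
\end{equation}

By \eqref{eq:control}, every rising phase ends. During a falling phase
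$h>1$, and the next rising phase starts with $D\ge\eta t-2$. Another use of
\eqref{eq:control} gives $h(t)\ge1-o(1)$.

The pair $(q_k,v_k)$ minimizes
$-\tilde A_kq+\tilde D_kv+\frac\beta2(q^2+v^2)$ over
$\frac12q^2\le v\le\frac12$, where
\[
\tilde D_1=D+\calO(1),\qquad \tilde D_2=\eta t+\calO(1),\qquad
\tilde A_k=A_k+o(S).
\]
These relations come from Lemma \ref{le:net}. For the last one, its first
claim suffices if $S\to\infty$. If $S$ is bounded, then $j_1,j_2\to0$ and
its second claim applies to these coordinates.

For large $t$ we have $\tilde D_k>0$. Hence $v_k=\frac12q_k^2$ and
$|q_k|\le|\tilde A_k|/\tilde D_k\le3S/(\eta t)$. If $|q_k|<1$, then
$q_k=\tilde A_k/(\tilde D_k+\beta+\beta q_k^2/2)$. Since $\beta=o(t)$, at
all large times with $\rho(t)\le\eta/3$ we obtain
\begin{equation}\label{eq:voltage}
v_1\le\alpha,\qquad \eta t\,(q_1,q_2)=(A_1/h,\,A_2)+o(S).
\end{equation}

Let $J(q_1,q_2)=(q_1-2q_2)_++(q_2-2q_1)_+$, so that $\Delta S\ge J(q)/2$.
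The function $J$ is positively homogeneous and $6$-Lipschitz in the maximum
norm. Let $c_0$ be the minimum of
\[
J(a_1/h,a_2)+J(a_1/h',a_2)
\]
over $a_1+a_2=1$, $|a_k|\le2$, $h\in[1,2]$ and $h'\in[9,10]$. If both terms
vanished, we would have $a_1,a_2\ge0$ and
$a_1\le2ha_2\le4ha_1/h'\le\frac89a_1$, which forces $a_1=a_2=0$. So $c_0>0$.
Put $c=c_0/40$, and fix $\eta\le1/100$ so small that
\[
(1+c)^{1/(82\eta)-2}\ge8 .
\]

Consider a large $T$ such that $\rho\le\eta/3$ on $[T,4T]$. By
\eqref{eq:voltage}, estimate \eqref{eq:control} applies to every phase
within this window. Since $0\le D(T)\le T$, the phase in progress at time
$T$ ends before $3T$. A phase that starts at a time $r$ of the window lasts,
within the window, at most
\[
\frac{9\eta r}{1-10\eta}+o(T)\le41\eta T
\]
steps. The window thus contains at least $1/(82\eta)-2$ complete rising
phases.

Let $[r,r')$ be one of them, so $r'\le2r$. We show that
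$S(r')>(1+c)S(r)$. During the phase $h$ passes from at most $1$ to at least
$10$, and $\Delta h\le1/(\eta r)$. Hence there are at least $\eta r/2$
disjoint pairs of times $t,t'\in[r,r')$ with $h(t)\in[1,2]$ and
$h(t')\in[9,10]$. Suppose that $S(r')\le(1+c)S(r)$. By \eqref{eq:charge},
each $A_k$ stays within $2cS(r)$ of $A_k(r)$. By \eqref{eq:voltage}, each
pair then satisfies
\[
\Delta S(t)+\Delta S(t')\ge\frac{c_0-24c-o(1)}{4\eta r}\,S(r).
\]
Summing over the pairs gives $S(r')-S(r)\ge(2c-o(1))S(r)$, a contradiction.

By the choice of $\eta$ we get $S(4T)\ge8S(T)$, and so
$\rho(4T)\ge2\rho(T)$. If instead $\rho>\eta/3$ somewhere in $[T,4T]$, then
$\rho(4T)\ge\eta/12$, because $t\rho(t)$ is non-decreasing. Thus
\[
\rho(4T)\ge\min\{2\rho(T),\,\eta/12\}\qquad\text{for all large }T .
\]
Since $\rho>0$, iteration from one large $T$ gives $\rho(4^kT)\ge\eta/12$
for all large $k$. Monotonicity of $t\rho(t)$ now proves \eqref{eq:rho}.

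\smallskip
\emph{Step 4: alternation.}
By Lemma \ref{le:net}, $u(t)=\min\{1,\alpha(t)U(t)\}+o(1)$. Under pumping,
\eqref{eq:charge} and \eqref{eq:rho} give
$\alpha(t)U(t)\ge(\eta/96)^2\,t\alpha(t)^2$ for large $t$. Let
$\ell=\limsup_t t\alpha(t)^2$. For infinitely many $T$ we have
$T\alpha(T)^2\ge\ell/2$, and then $t\alpha(t)^2\ge\ell/4$ on $[T/2,T]$. So
the running average $\hat u$ of $u$ satisfies
\[
\limsup_T\hat u(T)\ge\theta:=\tfrac12\min\{1,(\eta/96)^2\ell/4\}>0 .
\]
The constant $\theta$ does not depend on the history. Under resting,
$\hat u(T)\to0$.

Now pump until $\hat u>\theta/2$, rest until $\hat u<\theta/4$, and repeat.
Every stage ends, since otherwise it would contradict one of these two
limits. This defines a deterministic graph sequence, with $B=1$, along which
$\hat u$ has no limit. By \eqref{eq:close}, no $\hat x_i$ has a limit.

Finally, $\hat u(t)$ and $D(t)/t$ change by $\calO(1/t)$ per step. Every
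stage, and every phase other than the first and last of its stage, therefore
multiplies the time by a factor bounded away from $1$. So there are
$\calO(\log T)$ reversals up to time $T$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{th:holder} and \ref{th:poly}, necessity]
Theorem \ref{th:ring} settles the case $\nu=0$ with
$0<\limsup_t t\alpha(t)^2<\infty$. In every other case there is a sequence
of times along which $t\alpha(t)^2\to\infty$. For Theorem \ref{th:holder}
with $\nu>0$, we choose it so that $t\alpha(t)^{2+\nu}$ is bounded away from
zero along it. We will select $T_1<T_2<\cdots$ from this sequence. Put
\[
\epsilon_k=\frac1{T_k\alpha(T_k)^2},\qquad r_k=\frac{\kappa\alpha(T_k)}6 .
\]
Let $\chi(a)=\int_0^a\min\{1,\xi_+\}\,d\xi$, and define
\[
\phi(s,u)=\sum_{k\ge1}\epsilon_kr_k\,\chi\Big(\frac{|s|}{r_k}-1-u\Big).
\]
Take two agents that are always linked in both directions, with
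\[
\X=[-1,1]\times[0,1],\qquad f_1=\phi-s,\qquad f_2=\phi+s,\qquad x_i(0)=0 .
\]
We require $\epsilon_k\le2^{-k}/(4\Gamma)$, $r_1\le1$ and $r_{k+1}<r_k/3$,
where $\Gamma=\Gamma(2,1,\tau)$. Then $\phi$ is convex and Lipschitz on
$\R^2$, and continuously differentiable for $u>-1$. Moreover
$|\partial_s\phi|\le1/(4\Gamma)$. The instance belongs to $\mathcal P$.

When $\nu>0$ it also belongs to $\mathcal C_\nu$. Indeed
$\epsilon_k\le Cr_k^\nu$ in that case. On $\X$, the gradient of the $k$th
term is bounded by $2\epsilon_k$ and is $(2\epsilon_k/r_k)$-Lipschitz. For
$\nu<1$, the claim follows from $\sum_kr_k^\nu\min\{1,a/r_k\}\le Ca^\nu$ for
$a>0$. For $\nu=1$, the Hessians of the terms are uniformly bounded and are
supported in the disjoint sets $\{r_k\le|s|\le3r_k\}$.

By symmetry, $x_1(t)=(s(t),u(t))$ and $x_2(t)=(-s(t),u(t))$. The inputs in
the first coordinate are $(-1,1)$ plus a pair with zero sum and entries of
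size at most $1/(4\Gamma)$. By Lemmas \ref{le:net} and \ref{le:ring}, there
is $t_0$, independent of the choice of the $T_k$, such that
\begin{equation}\label{eq:gap}
\tfrac12\kappa\alpha(t)\le s(t)\le2\kappa\alpha(t)\qquad(t\ge t_0).
\end{equation}
Take $T_1\ge4t_0$. Let $U(t)=-\sum_{r<t}\partial_u\phi(s(r),u(r))$, so that
$u(t)=\min\{1,\alpha(t)U(t)\}+o(1)$. At each step, the $k$th term of $\phi$
adds to $U$ an amount in $[0,\epsilon_kr_k]$.

For $t_0\le t\le T_k$, \eqref{eq:gap} gives $s(t)\ge3r_k$, so this amount
equals $\epsilon_kr_k$. Hence, for $T_k/2\le t\le T_k$,
\[
\alpha(t)U(t)\ge\tfrac14\alpha(T_k)T_k\epsilon_kr_k\ge\tfrac1{24}.
\]
It follows that $\limsup_T\hat u(T)\ge1/48$.

The amount is zero once $t\ge t_0$ and $2\kappa\alpha(t)\le r_k$. The total
contribution of the first $k$ terms to $U$ is therefore at most a number
$W_k$ that depends only on $T_1,\dots,T_k$. Having chosen these times, pick
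an integer $t_k\ge k$ with $\alpha(t_k)W_k\le1/k$, and require
\[
\epsilon_j\le\frac{2^{-j}}{\alpha(1)k^2t_k}\qquad(j>k).
\]
Each $T_j$ is subject to finitely many requirements, all of which hold if it
is large enough. On $[t_k,kt_k]$ we then have $\alpha U\le2/k$, so
$\hat u(kt_k)\le3/k+o(1)$. Thus $\liminf_T\hat u(T)=0$, and the instance is
divergent.
\end{proof}

\section{An Exactly Solvable Example}

At the threshold of Theorem \ref{th:holder}, the estimates may also converge
to a solution that depends on the network. We show this for smooth costs.
Take two agents that are always linked in both directions with delay $\tau$,
and let
\[
\X=[-1,1]\times[1,\infty),\qquad
f_1(s,u)=\frac{s^2}u-s,\qquad f_2(s,u)=\frac{s^2}u+s .
\]
Let $\psi=\frac12\|\cdot\|^2$ and $x_i(0)=(0,1)$. This instance lies in
$\mathcal C_1$, with $X^*=\{0\}\times[1,\infty)$ and $x^\dagger=(0,1)$.

\begin{proposition}
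If $\alpha(t)=\Lambda t^{-1/3}$, then both estimates converge to
\[
\Big(0,\ \max\big\{1,\ 3^{1/3}\Lambda\,(1+\tau/2)^{2/3}\big\}\Big).
\]
\end{proposition}

\begin{proof}
By symmetry the estimates are $(\pm s(t),u(t))$, and the first coordinate of
$\bar z$ is zero. Lemma \ref{le:net} gives $s(t)=\calO(\alpha(t))$, so the
inputs in that coordinate tend to $(-1,1)$. Lemmas \ref{le:net} and
\ref{le:ring} then give $s(t)/\alpha(t)\to\kappa$.

Put $U(t)=\sum_{r<t}s(r)^2/u(r)^2$ and $\vartheta(t)=\alpha(t)U(t)$. Since
$U(t)=\calO(t^{1/3})$, the sequence $\vartheta$ is bounded. Also
$u=\max\{1,\vartheta\}+o(1)$. With $A^3=3\Lambda^3\kappa^2$ we obtain
\[
\Delta\vartheta(t)=\frac{G(\vartheta(t))+o(1)}{3t},\qquad
G(\vartheta)=\frac{A^3}{\max\{1,\vartheta\}^2}-\vartheta .
\]
The function $G$ is continuous and strictly decreasing. Its zero is $A$ if
$A\ge1$, and $A^3$ otherwise. Outside any neighbourhood of this zero,
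$\vartheta(t)$ eventually moves toward it by at least a constant times
$1/t$. The steps tend to zero and $\sum_t1/t=\infty$, so $\vartheta(t)$
converges to the zero. Hence $u(t)\to\max\{1,A\}$.
\end{proof}

For $\Lambda=1/2$ and the delays $\tau=0,4,8$ used in the simulations of
\cite{Wang}, the limits of $u$ are $1$, $3/2$ and $75^{1/3}/2\approx2.11$.
For $\alpha(t)=\Lambda t^{-a}$ with $1/3<a<1$, Theorem \ref{th:holder} gives
the limit $1$ for every delay.

\section{Conclusions}

We have determined exactly which regular step sizes make the PS-DDA
estimates converge, for general, H\"older smooth and polyhedrally
constrained problems. Under these conditions the limit is the solution of
least proximal function, regardless of the graphs and delays. At the
standard step size $\Lambda/\sqrt t$, convergence depends on the geometry of
the constraint set. The convergence results are qualitative and give no rate
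for $\|x_i(t)-x^\dagger\|$.

Two questions remain open. The first is the smallest dimension in which
divergence can occur with step size $\Lambda/\sqrt t$. The second is whether
it can occur with that step size on a fixed graph, or for a single agent.

\end{document}
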